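\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Nonsmooth Acceleration under Linear Memory]{Accelerated Query and Sample Complexity for Nonsmooth Convex Optimization under Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the minimization of a $1$-Lipschitz convex function over the unit ball of $\R^d$ by first-order algorithms with limited memory. Subgradient descent reaches accuracy $\eps$ with $O(1/\eps^2)$ queries and $O(d\log(1/\eps))$ bits, which is the least memory possible. It was open whether any method with this memory needs fewer queries when $\eps$ is polynomially small in $d$. For feasibility problems, no polynomial improvement is possible. We give a randomized algorithm that, for every $\eps\le 1/\sqrt d$, uses $O(d\log(1/\eps))$ bits and $O(\sqrt d\,\log(1/\eps)/\eps)$ queries. Up to a logarithmic factor in $\eps$, subgradient descent is therefore Pareto-optimal only where it is already optimal without memory constraints. The algorithm also applies to stochastic convex optimization. After one pass over $N$ samples of a realizable problem, its excess risk is $O(\sqrt d\,\log(N)/N)$, which is minimax optimal up to the logarithm even among learners with unlimited memory. The method is a momentum iteration with random step lengths. Its analysis charges the quadratic errors of the subgradient steps to the differential entropy of the state.
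\end{abstract}

\maketitle

\begin{small}
\noindent{\bf Keywords:} Oracle Complexity, Memory-Constrained Optimization, Nonsmooth Convex Optimization, One-Pass Learning
\end{small}

\section{Introduction}

Minimizing a Lipschitz convex function from its subgradients is a basic task in machine learning, covering support vector machines, robust regression and many other problems with nonsmooth losses. In high dimension the usual method is projected subgradient descent,
\begin{equation}\label{SD}\tag{SD}
x_{k+1}=\Pi[x_k-\eta g_k],\qquad g_k\in\partial f(x_k).
\end{equation}
For a $1$-Lipschitz function on the unit ball of $\R^d$, it reaches accuracy $\eps$ with $O(1/\eps^2)$ queries. This is optimal for $\eps\ge1/\sqrt d$ \citep{NY83}. At higher accuracy, cutting-plane methods need only $O(d\log(1/\eps))$ queries \citep{Vaidya96}, but they store of order $d^2$ numbers, whereas \eqref{SD} stores $O(d)$.

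\citet{WS19} posed the trade-off between queries and memory as an open problem, with particular attention to linear memory. The first question in that regime is whether \eqref{SD} is \emph{Pareto-optimal}: does every algorithm that makes substantially fewer queries need more memory? The existing evidence pointed to a positive answer. \citet{Blanchard24} proved Pareto-optimality for the closely related feasibility problem, and the recursive method of \citet{BZJ23b} improves on \eqref{SD} at equal memory when $\eps\le d^{-\Omega(d)}$, an exponentially small accuracy. To our knowledge, the question for minimization was open at every accuracy $\eps=d^{-a}$ with $a>1/2$.

\subsection{Our Results}

We answer this question in the negative for every $a>1/2$. All results are stated for the unit ball and $1$-Lipschitz functions. For radius $R$ and Lipschitz constant $L$, replace $\eps$ by $\eps/(LR)$.

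\textit{Query complexity.} The dependence on the accuracy can be reduced from quadratic to nearly linear while keeping the memory optimal up to a constant factor.

\begin{theorem}[Abridged version of Theorem~\ref{thm:queries}]
For every $\eps\le\min\{1/2,1/\sqrt d\}$, a randomized algorithm with $O(d\log(1/\eps))$ bits of memory minimizes any $1$-Lipschitz convex function on the unit ball to expected accuracy $\eps$ with
\[
O\left(\frac{\sqrt d}{\eps}\log\frac1\eps\right)
\]
subgradient queries.
\end{theorem}

This bound is $o(1/\eps^2)$ as soon as $\eps\log(1/\eps)=o(1/\sqrt d)$. At $\eps=1/d$, for example, it lowers the number of queries from $d^2$ to $d^{3/2}\log d$. It also separates minimization from feasibility polynomially (Remark~\ref{rem:feasibility}). Table~\ref{table} compares the upper bounds. We do not determine the full trade-off curve, and we do not claim that our query bound is optimal for an exact oracle.

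\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Method & Queries & Bits\\
\hline
Subgradient descent & $1/\eps^{2}$ & $d\log\frac1\eps$\\
Cutting planes & $d\log\frac1\eps$ & $d^2\log\frac1\eps$\\
Recursive cutting planes, $1\le p\le d$ & $\big(C\frac dp\log\frac1\eps\big)^p$ & $\frac{d^2}{p}\log\frac1\eps$\\
Theorem~\ref{thm:queries} & $\frac{\sqrt d}{\eps}\log\frac1\eps$ & $d\log\frac1\eps$\\
\hline
\end{tabular}
\vspace{1ex}
\caption{Upper bounds for $\eps\le1/\sqrt d$, up to constant factors. See \citet{WS19} for the first row and \citet{BZJ23b} for the second and third.}\label{table}
\end{table}

\textit{Excess risk.} The same algorithm works when every query is answered using a fresh random loss. In this setting we obtain a matching lower bound.

\begin{theorem}[Abridged version of Theorems~\ref{thm:risk} and~\ref{thm:lower}]
Consider nonnegative, convex, $1$-Lipschitz losses whose optimal risk is at most $\Delta$. Up to a logarithmic factor, the minimax excess risk with $N\ge d$ samples is
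\[
\min\left\{\frac1{\sqrt N},\ \frac{\sqrt d}{N}+\sqrt{\frac{\Delta\sqrt d}{N}}\right\},
\]
and it is attained in one pass with $O(d\log(2N))$ bits.
\end{theorem}

In particular, a halfspace with margin $\gamma\le1/\sqrt d$ can be learned to error $\eps$ in linear memory from a stream of $\widetilde O(\sqrt d/(\gamma\eps))$ examples. The Perceptron bound is $\widetilde O(1/(\gamma^2\eps))$.

\textit{Entropy control of the quadratic errors.} The classical analysis of \eqref{SD} loses $\eta^2\|g_k\|^2$ in each step, which forces a stepsize of order $1/\sqrt N$ over $N$ steps. Our method uses a stepsize of order $1/\sqrt d$, up to a logarithm, however large $N$ is. It moves along its velocity for an exponentially distributed time. It then subtracts a multiple of the subgradient from the velocity, with the multiple chosen by a one-dimensional transport map. We show that the resulting quadratic errors are bounded by increments of the entropy of the position and velocity (Lemma~\ref{lem:entropy}). These increments telescope, and the main remaining cost is the harmonic sum $\sum_{k\le N}d/k$. This lemma is the main new ingredient of the paper.

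\subsection{Related Work}

Most progress on the problem of \citet{WS19} concerns lower bounds. \citet{MSSV22} showed that optimal query complexity requires superlinear memory. Stronger trade-offs were proved by \citet{BZJ23a} for deterministic algorithms and by \citet{CP23} for randomized ones. Recently, \citet{MNS26} showed that randomized algorithms with $M$ bits need $\widetilde\Omega(d^2/\sqrt M)$ queries at a polynomially small accuracy. These bounds do not grow polynomially with $1/\eps$. The bound of \citet{Blanchard24} does, but it is proved for separation oracles.

Acceleration for nonsmooth functions is usually obtained by smoothing. The $O(1/\eps)$ rate of \citet{Nesterov05} needs an explicit saddle-point representation, which a subgradient oracle does not provide. Randomized smoothing works with a black-box oracle and reduces the number of parallel rounds \citep{DBW12,CJJLLST23}, but the total query bounds of these methods are still at least $1/\eps^2$.

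In the stochastic setting, \citet{SST10} proved fast dimension-free rates for smooth losses with small optimal risk, and showed that such rates fail without smoothness. For least squares under moment assumptions, one-pass acceleration is known at the price of a dimension-like factor \citep{JKKNS18,VF22}. Our bounds hold for arbitrary Lipschitz convex losses.

Our proof uses several existing ideas. The identity \eqref{eq:exp} for exponential step lengths was used in nonsmooth nonconvex optimization by \citet{ZC24}, and \citet{Even21} ran Nesterov's method at Poisson times. Our quadratic Lyapunov function is of the kind studied by \citet{SBC16}. Working at a temperature of order $\eps/d$ is familiar from simulated annealing \citep{KV06}. Finally, our velocity update is related to samplers that preserve a Gibbs measure exactly by changing the velocity along the gradient at random times \citep{BVD18}. The closest of these are the small-jump processes of \citet{MRZ20}. Entropy decay for kinetic samplers was studied by \citet{Lu26}, \citet{MW26} and \citet{LL26}. Our argument does not require convergence to a Gibbs measure.

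\subsection{Organization of the Paper}

Section~\ref{sec:prelim} defines the model and proves two elementary lemmas. The algorithm and its analysis are in Section~\ref{sec:method}. We derive the query bound in Section~\ref{sec:queries} and the statistical results in Section~\ref{sec:risk}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convex Functions, Oracles and Memory}

Let $\|\cdot\|$ be the Euclidean norm, $\B$ the closed unit ball of $\R^d$, and $\Pi$ the projection onto $\B$. We write $t_+=\max\{t,0\}$. The following definition covers both exact and stochastic oracles.

\begin{definition}[Instance]
An instance consists of a probability space $(\mathcal Z,P)$ and measurable maps $f:\B\times\mathcal Z\to\R$ and $g:\B\times\mathcal Z\to\B$, with $f(0,\cdot)$ integrable, such that
\[
f(y,z)\ge f(x,z)+\ip{g(x,z)}{y-x}\qquad(x,y\in\B,\ z\in\mathcal Z).
\]
On a query $x\in\B$, the oracle draws a fresh $z\sim P$ and returns $f(x,z)$ and $g(x,z)$. The objective is $F(x)=\E f(x,z)$, and $x^*$ denotes a minimizer of $F$ on $\B$. The noise level is
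\[
\Delta_P=\E\Big[f(x^*,z)-\min_{x\in\B}f(x,z)\Big].
\]
\end{definition}

Each $f(\cdot,z)$ is convex and $1$-Lipschitz. An \emph{exact oracle} is the case where $\mathcal Z$ is a single point, and then $\Delta_P=0$. For nonnegative losses, $\Delta_P\le F(x^*)$. Our algorithm never uses the values $f(x,z)$.

We use the memory model of \citet{WS19}, with randomization.

\begin{definition}[Algorithm with $M$ bits]
The algorithm proceeds in rounds and keeps only a state in $\{0,1\}^M$ between rounds. In each round it draws fresh random numbers, computes a query from them and from the state, receives the answer, and computes a new state. The output is a randomized function of the final state.
\end{definition}

Our iterates may leave the ball, although our queries will not. For $x\in\R^d$ and $y=\Pi x$, define
\[
\tilde f(x,z)=f(y,z)+4(\|x\|-1)_+,
\]
\[
G(x,z)=\begin{cases}g(x,z)&\text{if }\|x\|\le1,\\ \|x\|^{-1}(I-yy^\top)g(y,z)+4y&\text{if }\|x\|>1.\end{cases}
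\]
One query at $y$ determines $G(x,z)$. Moreover, $\|G\|\le5$ and $\tilde f(\cdot,z)$ is $5$-Lipschitz.

\begin{lemma}[Extension from the ball]\label{lem:extension}
For every $z$, we have $G(\cdot,z)=\nabla\tilde f(\cdot,z)$ almost everywhere. Furthermore, for all $x\in\R^d$,
\begin{equation}\label{eq:star}
\ip{G(x,z)}{x-x^*}\ge f(\Pi x,z)+2(\|x\|-1)_+-f(x^*,z).
\end{equation}
\end{lemma}

\begin{proof}
We omit $z$ and write $y=\Pi x$. By Rademacher's theorem, for almost every $x$ we have $\|x\|\ne1$ and $f\circ\Pi$ is differentiable at $x$. The function $x'\mapsto f(\Pi x')-\ip{g(y)}{\Pi x'}$ is minimized at $x$, so $\nabla(f\circ\Pi)(x)=D\Pi(x)^\top g(y)$. This gives the first claim.

On $\B$, \eqref{eq:star} is the subgradient inequality. Suppose $t=\|x\|>1$, and put $a=\ip{y}{y-x^*}\ge0$. Then
\begin{align*}
\ip{G(x)}{x-x^*}&=\frac{\ip{g(y)}{y-x^*}-a\ip{g(y)}{y}}{t}+4(t-1+a)\\
&\ge\frac{f(y)-f(x^*)}{t}+4(t-1).
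\end{align*}
We conclude by noting that $(1-1/t)(f(y)-f(x^*))\le2(t-1)$.
\end{proof}

\subsection{Entropy and Exponential Steps}

If a random vector $W$ has a bounded density $q$ and a finite second moment, then $\ln q(W)$ is integrable. Its entropy is $H(W)=-\E\ln q(W)$. For every strongly convex quadratic function $Q$, nonnegativity of the Kullback--Leibler divergence gives
\begin{equation}\label{eq:gibbs}
H(W)\le\E Q(W)+\ln\int e^{-Q}.
\end{equation}

Let $S$ be exponential with mean one. If $\phi:[0,\infty)\to\R$ is locally Lipschitz and $\phi'$ is bounded below, then Tonelli's theorem gives
\begin{equation}\label{eq:exp}
\E\phi(S)-\phi(0)=\int_0^\infty e^{-s}\phi'(s)\,ds=\E\phi'(S).
\end{equation}
We apply this identity both to the objective and to a log-density. A \emph{grid of mesh $h$} is the partition of $\R^{2d}$ into the cubes $hj+[0,h)^{2d}$, $j\in\mathbb Z^{2d}$.

\begin{lemma}[Entropy of an exponential step]\label{lem:step}
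Let $(X,U)\in\R^d\times\R^d$ have a finite second moment and a density $p$ that is constant on each cube of a grid. Let $b>0$ and $X'=X+bSU$, with $S$ independent of $(X,U)$. Then $(X',U)$ has the bounded density
\[
q(x,u)=\int_0^\infty e^{-s}p(x-bsu,u)\,ds.
\]
Moreover, $\ln q(X,U)$ is integrable and $H(X',U)\ge-\E\ln q(X,U)$.
\end{lemma}

\begin{proof}
The formula for $q$ follows by conditioning on $S$, and $q\le\sup p\le h^{-2d}$. Almost surely, $(X,U)$ is interior to a cube on which $p>0$, so $q(X,U)>0$. For $s\ge0$,
\[
e^sq(X+bsU,U)=q(X,U)+\int_0^se^tp(X+btU,U)\,dt.
\]
Hence $\phi(s)=\ln q(X+bsU,U)$ is locally Lipschitz, with
\[
\phi'(s)=\frac pq(X+bsU,U)-1\ge-1
\]
for almost every $s$. Applying \eqref{eq:exp} conditionally on $(X,U)$ gives
\[
\E[\phi(S)-\phi(0)]=\E\Big[\frac pq(X',U)\Big]-1=\int_{\{q>0\}}p-1\le0.
\]
Since $\phi(S)-\phi(0)\ge-S$, this difference is integrable. So is $\phi(S)=\ln q(X',U)$, and both remaining claims follow.
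\end{proof}

\section{A Momentum Method Under Linear Memory}\label{sec:method}

\subsection{The Velocity Update}

Fix $\rho\in(0,1/4]$. Let $c:\R\to\R$ be the odd function with
\[
c'(t)=\min\{1,(3/2-|t|/\rho)_+\}.
\]
Then $c(t)=t$ for $|t|\le\rho/2$, the derivative $c'$ is $(1/\rho)$-Lipschitz, and
\begin{equation}\label{eq:c}
|t\,c'(t)|\le|c(t)|\le\rho\qquad(t\in\R).
\end{equation}
Let $\varphi$ be the standard Gaussian density on $\R$. For $\theta>0$, consider the probability densities
\[
\mu_\theta(t)=\frac{e^{\theta t-c(\theta t)}}{A_\theta}\,\varphi(t),\qquad
\nu_\theta(t)=\big(1-c(\theta t)\big)\varphi(t).
\]
Here $A_\theta$ is a normalizing constant, and $\nu_\theta$ has mass one because $c$ is odd. Both densities are positive and continuous. The increasing map $T_\theta$ that sends each quantile of $\mu_\theta$ to the same quantile of $\nu_\theta$ is therefore a $C^1$ diffeomorphism of $\R$.

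For $w\in\R^d$ with $\theta=\|w\|>0$, let $K_w:\R^d\to\R^d$ apply $T_\theta$ to the coordinate along $w$:
\[
K_w(v)=v+\big(T_\theta(t)-t\big)\frac w\theta,\qquad t=\frac{\ip wv}{\theta}.
\]
We also set $K_0(v)=v$ and $A_0=1$. The next lemma shows that $K_w(v)$ is close to the ordinary update $v-w$, and expresses its quadratic error through a Jacobian.

\begin{lemma}[Velocity update]\label{lem:kick}
Let $\theta=\|w\|\le\rho/2$, $v\in\R^d$ and $u=K_w(v)$.
\begin{enumerate}
\item[(a)] We have $u=v-mw$ for some $m\in[1-2\rho,1+2\rho]$.
\item[(b)] The quantity $J=\big(1-c(\ip wu)\big)\det DK_w(v)$ satisfies
\[
\ln J=\frac{\|u\|^2-\|v\|^2}{2}+\ip wv-c(\ip wv)-\ln A_\theta.
\]
\item[(c)] If $\theta>0$, then $\ln A_\theta\le\exp(-\rho^2/(8\theta^2))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $w=0$ is trivial, so let $\theta>0$.

(a) For $m\in[1/2,3/2]$, direct differentiation gives
\[
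\frac1\theta\frac{d}{dt}\ln\frac{\mu_\theta(t+m\theta)}{\nu_\theta(t)}
=1-m+\big[c'(\theta t)-c'(\theta t+m\theta^2)\big]+\frac{c'(\theta t)c(\theta t)}{1-c(\theta t)}.
\]
In absolute value, the bracket is at most $m\theta^2/\rho\le3\rho/8$ and the last term is at most $4\rho/3$. These add up to less than $2\rho$.

For $m=1-2\rho$, the likelihood ratio is thus increasing, so the law with density $\mu_\theta(\cdot+m\theta)$ stochastically dominates $\nu_\theta$. Comparing quantiles gives $T_\theta(t)\le t-(1-2\rho)\theta$. For $m=1+2\rho$ the ratio is decreasing, which gives $T_\theta(t)\ge t-(1+2\rho)\theta$.

(b) With $t=\ip wv/\theta$, we have
\[
\det DK_w(v)=T_\theta'(t),\qquad \ip wu=\theta T_\theta(t),\qquad \|u\|^2-\|v\|^2=T_\theta(t)^2-t^2.
\]
Now take logarithms in the identity $\nu_\theta(T_\theta(t))\,T_\theta'(t)=\mu_\theta(t)$.

(c) Put $a=\rho/(2\theta)$, so that $a\ge1\ge\theta$. The exponent $\theta t-c(\theta t)$ is nonpositive for $t\le a$, and it is at most $\theta(t-a)\le a(t-a)$ for $t\ge a$. Therefore
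\[
A_\theta\le1+\int e^{a(t-a)}\varphi(t)\,dt=1+e^{-a^2/2}.\qedhere
\]
\end{proof}

\subsection{The Algorithm}

Given an integer $N\ge d$, set $\ell=\ln(eN)$ and
\[
\sigma=\frac1{\sqrt{d\ell}},\qquad\eta=\frac{\rho}{15\sqrt\ell},\qquad\delta=\frac1N,\qquad h=\frac1{10N^4},\qquad\alpha_k=\frac8{k+8}.
\]
Draw $X_1\sim\mathcal N(0,\sigma^2I)$ and $V_1\sim\mathcal N(0,I)$ independently. For $k=1,\dots,N$, perform the following steps with fresh randomness.
\begin{enumerate}
\item[$(i)$] Draw $\xi_k\sim\mathcal N(0,I)$ and set $Y_k=X_k+\delta\xi_k$. Query the oracle at $\Pi Y_k$ and form $w_k=\eta\,G(Y_k,z_k)$, where $z_k$ is the sample drawn by the oracle.
\item[$(ii)$] Set $U_k=K_{w_k}(V_k)$.
\item[$(iii)$] Store $k$ and the cube of the grid of mesh $h$ that contains $(X_k,U_k)$. Discard everything else.
\item[$(iv)$] Draw $(\bar X_k,\bar U_k)$ uniformly from the stored cube, draw an exponential variable $S_k$ with mean one, and set
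\[
X_{k+1}=\bar X_k+\sigma\alpha_kS_k\bar U_k,\qquad V_{k+1}=(1-\alpha_k)\bar U_k.
\]
\end{enumerate}
The output is $\hat x=\Pi Y_N$. It is determined before the last query, and the rest of iteration $N$ serves only the analysis. To keep the number of states finite we add an \emph{overflow rule}: if $\max\{\|X_k\|,\|U_k\|\}>9N^2$ in step $(iii)$ for some $k<N$, the algorithm stops and outputs $\hat x=0$.

All of our upper bounds follow from the next theorem.

\begin{theorem}\label{thm:main}
For every $N\ge d$ and $\rho\in(0,1/4]$, the algorithm makes at most $N$ queries and uses $O(d\log(2N))$ bits. On every instance,
\[
\E F(\hat x)-F(x^*)\le\frac{1700\sqrt d\,\ln(eN)}{\rho N}+16\rho\,\Delta_P.
\]
\end{theorem}

\subsection{Analysis of the Iteration}

Until the proof of Theorem~\ref{thm:main}, we study the iteration without the overflow rule. Subtracting a constant from each $f(\cdot,z)$ changes neither the algorithm nor its error. We may thus assume $\min_\B f(\cdot,z)=0$, so that $F(x^*)=\Delta_P$. Define
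\begin{align*}
\Psi(x)&=\E\tilde f(x+\delta\xi,z)-F(x^*),\\
\chi(x,v)&=\E\,c\big(\eta\ip{G(x+\delta\xi,z)}{v}\big),\\
Q(x,v)&=\frac14\Big\|\frac{x-x^*}{\sigma}+v\Big\|^2+\frac14\|v\|^2,
\end{align*}
where $\xi\sim\mathcal N(0,I)$ and $z\sim P$ are independent. We track the numbers
\[
\Psi_k=\E\Psi(X_k),\quad\chi_k=\E\chi(X_k,V_k),\quad Q_k=\E Q(X_k,V_k),\quad H_k=H(X_k,V_k),
\]
with $\Psi_0=0$. Note that $|\chi_k|\le\rho$ and $\E F(\Pi Y_k)-F(x^*)\le\Psi_k$.

Let $r=h\sqrt d$, which bounds both $\|\bar X_k-X_k\|$ and $\|\bar U_k-U_k\|$. Since $d\le N$ and $1\le\ell\le N$, we have
\begin{equation}\label{eq:params}
1\le\frac1\sigma\le N,\qquad 10N^2r\le\frac1N,\qquad\|w_k\|\le\frac{\rho}{3\sqrt\ell},\qquad\ln A_{\|w_k\|}\le\frac1N.
\end{equation}
The last bound is Lemma~\ref{lem:kick}(c). We begin with a crude estimate, needed only for rounding and overflow.

\begin{lemma}[Second moments]\label{lem:moments}
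We have $Q_1\le d\ell$. For $k\le N$, we have $Q_{k+1}\le\E Q(\bar X_k,\bar U_k)$, and both $\E Q(X_k,U_k)$ and $\E Q(\bar X_k,\bar U_k)$ are at most $4N^2$. Moreover,
\begin{equation}\label{eq:round}
Q_{k+1}\le\E Q(X_k,U_k)+8N^2r.
\end{equation}
\end{lemma}

\begin{proof}
First, $Q_1\le(\sigma^{-2}+3d)/4\le d\ell\le N^2$. In step $(iv)$,
\[
\frac{X_{k+1}-x^*}{\sigma}+V_{k+1}=\frac{\bar X_k-x^*}{\sigma}+\bar U_k+(S_k-1)\alpha_k\bar U_k.
\]
The variable $S_k-1$ has mean zero and variance one, and $\alpha_k^2+(1-\alpha_k)^2\le1$. Hence $Q_{k+1}\le\E Q(\bar X_k,\bar U_k)$.

By the triangle inequality,
\[
\big|\sqrt{Q(x,v)}-\sqrt{Q(x',v')}\big|\le\frac{\|x-x'\|}{2\sigma}+\|v-v'\|.
\]
So step $(ii)$ changes $\sqrt Q$ by at most $\frac32\|w_k\|\le\frac12$, and rounding changes it by at most $2Nr\le\frac12$. The $L^2$ norm of $\sqrt Q$ is initially at most $N$ and grows by at most one per iteration, which proves the bounds $4N^2$. Finally, factoring the difference of squares gives
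\[
\E Q(\bar X_k,\bar U_k)-\E Q(X_k,U_k)\le2Nr\cdot4N.\qedhere
\]
\end{proof}

The quadratic error of iteration $k$ is
\[
\mathcal E_k=\E\left[\frac{\|U_k\|^2-\|V_k\|^2}{2}+\ip{w_k}{V_k}\right].
\]
For the ordinary update $U_k=V_k-w_k$, this would equal $\frac12\E\|w_k\|^2$ and accumulate linearly. The next lemma reduces the analysis to a bound on the sum of these errors.

\begin{lemma}[Descent]\label{lem:descent}
For $1\le k\le N$,
\[
Q_{k+1}-Q_k+\frac{\eta}{8\sigma}\big(k\Psi_k-(k-1)\Psi_{k-1}\big)
\le\mathcal E_k+\frac\eta\sigma\big(2\rho\Delta_P+4\delta\sqrt d\big)+9N^2r.
\]
\end{lemma}

\begin{proof}
Write $G_k=G(Y_k,z_k)$. By Lemma~\ref{lem:kick}(a), $U_k=V_k-m_k\eta G_k$ for a random $m_k$ with $|m_k-1|\le2\rho$. Expanding $Q$ gives
\begin{equation}\label{eq:expand}
Q(X_k,U_k)-Q(X_k,V_k)=\frac{\|U_k\|^2-\|V_k\|^2}{2}-\frac{\eta}{2\sigma}m_k\ip{G_k}{X_k-x^*}.
\end{equation}
We apply \eqref{eq:star} at $Y_k=X_k+\delta\xi_k$. Since $f\ge0$ and $m_k\|G_k\|\le8$,
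\begin{align*}
m_k\ip{G_k}{X_k-x^*}\ge{}&(1-2\rho)\big[f(\Pi Y_k,z_k)+2(\|Y_k\|-1)_+\big]\\
&-(1+2\rho)f(x^*,z_k)-8\delta\|\xi_k\|.
\end{align*}
The sample $z_k$ is independent of $Y_k$. Also, because $F(\Pi Y_k)\ge F(x^*)$,
\[
\E\big[F(\Pi Y_k)-F(x^*)+2(\|Y_k\|-1)_+\big]\ge\frac{\Psi_k}{2}\ge0.
\]
Using $1-2\rho\ge1/2$, we obtain
\begin{equation}\label{eq:progress}
\E\big[m_k\ip{G_k}{X_k-x^*}\big]\ge\frac{\Psi_k}{4}-4\rho\Delta_P-8\delta\sqrt d.
\end{equation}

We next claim that
\begin{equation}\label{eq:work}
\E\ip{w_k}{V_k}\ge\frac{\eta(k-1)}{8\sigma}(\Psi_k-\Psi_{k-1})-N^2r.
\end{equation}
For $k=1$ the left side is zero, since $V_1$ is centered and independent of $w_1$. Let $k\ge2$. The function $\Psi$ is $C^1$ and $5$-Lipschitz, and Lemma~\ref{lem:extension} gives $\E[w_k\mid X_k,V_k]=\eta\nabla\Psi(X_k)$. Furthermore,
\[
X_k=\bar X_{k-1}+S_{k-1}\frac{8\sigma}{k-1}V_k,
\]
where $S_{k-1}$ is independent of $(\bar X_{k-1},V_k)$. By \eqref{eq:exp},
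\[
\frac{8\sigma}{k-1}\E\ip{\nabla\Psi(X_k)}{V_k}=\Psi_k-\E\Psi(\bar X_{k-1})\ge\Psi_k-\Psi_{k-1}-5r.
\]
This proves \eqref{eq:work}, because $5\eta(k-1)/(8\sigma)\le N^2$.

The first term on the right of \eqref{eq:expand} has expectation $\mathcal E_k-\E\ip{w_k}{V_k}$. Substituting \eqref{eq:progress} and \eqref{eq:work} into \eqref{eq:expand}, and then using \eqref{eq:round}, proves the lemma.
\end{proof}

\begin{lemma}[Entropy bound on the quadratic error]\label{lem:entropy}
The entropies $H_1,\dots,H_{N+1}$ are finite, and for $1\le k\le N$,
\[
\mathcal E_k\le(H_{k+1}-\chi_{k+1})-(H_k-\chi_k)+\frac{10d}{k}+\frac1N+N^2r.
\]
\end{lemma}

\begin{proof}
The density of $(\bar X_k,\bar U_k)$ is constant on cubes. Let $q$ be the density of $(X_{k+1},\bar U_k)$ given by Lemma~\ref{lem:step}. The pair $(X_{k+1},V_{k+1})$ is obtained from $(X_{k+1},\bar U_k)$ by scaling $d$ coordinates by $1-\alpha_k$. It therefore has a bounded density, and its entropy is finite by Lemma~\ref{lem:moments}. The initial pair is Gaussian, so $H_1$ is finite too. Since $-\ln(1-\alpha_k)\le8/k$, Lemma~\ref{lem:step} gives
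\begin{equation}\label{eq:cross}
\E\ln q(\bar X_k,\bar U_k)\ge-H_{k+1}-\frac{8d}{k}.
\end{equation}

Let $q_k$ be the density of $(X_k,V_k)$, and define
\[
J_k=\big(1-c(\ip{w_k}{U_k})\big)\det DK_{w_k}(V_k),\qquad
\Lambda=\frac{q(\bar X_k,\bar U_k)\,J_k}{q_k(X_k,V_k)}.
\]
We estimate both sides of the inequality $\E\ln\Lambda\le\E\Lambda-1$.

\smallskip
\noindent\underline{Lower bound on $\E\ln\Lambda$:} We have $\E\,c(\ip{w_k}{V_k})=\chi_k$. Lemma~\ref{lem:kick}(b) and \eqref{eq:params} then give $\E\ln J_k\ge\mathcal E_k-\chi_k-1/N$. Together with \eqref{eq:cross},
\begin{equation}\label{eq:loglambda}
\E\ln\Lambda\ge\mathcal E_k+H_k-H_{k+1}-\chi_k-\frac{8d}{k}-\frac1N.
\end{equation}

\smallskip
\noindent\underline{Upper bound on $\E\Lambda$:} Let $\bar q$ be the density obtained by averaging $q$ over each cube. Conditionally on $(X_k,V_k,\xi_k,z_k)$, the expectation of $q(\bar X_k,\bar U_k)$ is $\bar q(X_k,U_k)$.

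Now condition only on $(\xi_k,z_k)$, which is independent of $(X_k,V_k)$. Then $w_k=w(X_k)$, where $w(x)=\eta G(x+\delta\xi_k,z_k)$ does not depend on the velocity. In the conditional expectation of $\Lambda$, the density $q_k$ cancels on $\{q_k>0\}$. We extend the integral to all of $\R^{2d}$ and substitute $u=K_{w(x)}(v)$ for each fixed $x$. This gives
\[
\E[\Lambda\mid\xi_k,z_k]\le\iint\bar q(x,u)\big(1-c(\ip{w(x)}{u})\big)\,du\,dx.
\]
Averaging over $(\xi_k,z_k)$ yields $\E\Lambda-1\le-\int\bar q\,\chi$.

It remains to compare $\int\bar q\,\chi$ with $\chi_{k+1}$. By Pinsker's inequality, the total variation distance between $\mathcal N(x,\delta^2I)$ and $\mathcal N(x',\delta^2I)$ is at most $\|x-x'\|/(2\delta)$. Since $|c|\le\rho$ and $c$ is $1$-Lipschitz,
\[
|\chi(x,v)-\chi(x',v')|\le\rho N\|x-x'\|+5\eta\|v-v'\|.
\]
Thus $\chi$ varies by at most $N^2r$ on a cube. As $q$ and $\bar q$ give each cube the same mass,
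\[
\int\bar q\,\chi\ge\E\chi(X_{k+1},\bar U_k)-N^2r.
\]
Finally, \eqref{eq:c} implies, for every $t\in\R$,
\[
|c(t)-c((1-\alpha_k)t)|\le\int_{1-\alpha_k}^1|t\,c'(st)|\,ds\le\int_{1-\alpha_k}^1\frac\rho s\,ds\le\frac2k.
\]
So $\E\chi(X_{k+1},\bar U_k)\ge\chi_{k+1}-2/k$, and
\[
\E\Lambda-1\le-\chi_{k+1}+\frac2k+N^2r.
\]
Comparing with \eqref{eq:loglambda} and using $8d+2\le10d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Gamma_k=Q_k-H_k+\chi_k$. Lemmas~\ref{lem:descent} and~\ref{lem:entropy}, together with \eqref{eq:params}, give
\[
\Gamma_{k+1}-\Gamma_k+\frac{\eta}{8\sigma}\big(k\Psi_k-(k-1)\Psi_{k-1}\big)
\le\frac{10d}{k}+\frac2N+\frac\eta\sigma\big(2\rho\Delta_P+4\delta\sqrt d\big).
\]
We have $H_1=d\ln(2\pi e\sigma)$ and $\int e^{-Q}=(4\pi\sigma)^d$. By Lemma~\ref{lem:moments} and \eqref{eq:gibbs},
\[
\Gamma_1\le d\ell-d\ln(2\pi e\sigma)+\rho,\qquad\Gamma_{N+1}\ge-d\ln(4\pi\sigma)-\rho.
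\]
Hence $\Gamma_1-\Gamma_{N+1}\le d\ell+1/2$. Summing over $k=1,\dots,N$ and using $\sum_{k\le N}1/k\le\ell$, we get
\[
\frac{\eta N}{8\sigma}\Psi_N\le14d\ell+\frac{\eta N}{\sigma}\big(2\rho\Delta_P+4\delta\sqrt d\big).
\]
Since $\sigma/\eta=15/(\rho\sqrt d)$, it follows that
\begin{equation}\label{eq:final}
\E F(\Pi Y_N)-F(x^*)\le\Psi_N\le\frac{1680\sqrt d\,\ell}{\rho N}+16\rho\Delta_P+\frac{32\sqrt d}{N}.
\end{equation}

We now restore the overflow rule. For all $(x,v)$, we have $\|v\|\le2\sqrt{Q(x,v)}$ and $\|x\|\le1+4\sqrt{Q(x,v)}$. An overflow in iteration $k$ therefore requires $Q(X_k,U_k)>4N^4$. By Lemma~\ref{lem:moments}, Markov's inequality and a union bound, an overflow occurs with probability at most $1/N$. Since $F(0)-F(x^*)\le1$, the rule adds at most $1/N$ to \eqref{eq:final}. This proves the error bound.

Between rounds, the algorithm stores a counter, an overflow flag and one of at most $(182N^6)^{2d}$ cubes. This takes $O(d\log(2N))$ bits.
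\end{proof}

\begin{remark}
The memory model allows arbitrary computation within a round, but the algorithm needs little. An iteration consists of $O(d)$ arithmetic operations and scalar random draws, plus one evaluation of the scalar map $T_\theta$.
\end{remark}

\section{Query Complexity Bounds for Convex Minimization}\label{sec:queries}

An exact oracle has noise level zero, so the second term in Theorem~\ref{thm:main} vanishes and $\rho$ can be taken constant.

\begin{theorem}\label{thm:queries}
Let $0<\eps\le\min\{1/2,1/\sqrt d\}$. There is a randomized algorithm with $O(d\log(1/\eps))$ bits that makes $O(\sqrt d\,\log(1/\eps)/\eps)$ queries and satisfies $\E F(\hat x)-F(x^*)\le\eps$ on every instance with $\Delta_P=0$. In particular, this holds for every $1$-Lipschitz convex function on $\B$ with an exact oracle.
\end{theorem}

\begin{proof}
Take $\rho=1/4$ and $N=\lceil C\sqrt d\,\ln(1/\eps)/\eps\rceil$, with $C\ge2$. Then $d\le N\le2C\eps^{-3}$. By Theorem~\ref{thm:main}, the expected error is at most
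\[
\frac{6800\big(\ln(2eC)+3\ln(1/\eps)\big)}{C\ln(1/\eps)}\,\eps.
\]
This is at most $\eps$ for a sufficiently large absolute constant $C$. The memory is $O(d\log(2N))=O(d\log(1/\eps))$.
\end{proof}

The memory cannot be reduced, by the counting argument of \citet{WS19}. Take $F(x)=\|x-x^*\|$ with $x^*$ uniform in $\B$. The output produced from any fixed state is within $2\eps$ of $x^*$ with probability at most $(2\eps)^d$. An algorithm with $M$ bits and expected error at most $\eps$ must thus satisfy $2^M(2\eps)^d\ge1/2$.

\begin{remark}\label{rem:feasibility}
In the feasibility problem, one must find a point of a convex set $\mathcal K\subseteq\B$ that contains a ball of radius $\eps$, given a separation oracle for $\mathcal K$. Let $\eps=d^{-a}$ with $a>1/2$ fixed. The lower bound of \citet{Blanchard24} shows that randomized algorithms with $d^{1+o(1)}$ bits need $d^{2a-o(1)}$ queries for feasibility. By Theorem~\ref{thm:queries}, minimization with this memory needs only $O(d^{a+1/2}\log d)$ queries. The step of our proof that fails for feasibility is \eqref{eq:work}, which requires the oracle's answers to form a gradient field.
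\end{remark}

\section{Excess Risk Analysis of One-Pass Learning}\label{sec:risk}

For a general instance, each query consumes one sample, so the algorithm is a one-pass learner. Balancing the two terms of Theorem~\ref{thm:main} gives the following rate.

\begin{theorem}\label{thm:risk}
Let $N\ge d$ and $\Delta\ge0$. There is a one-pass algorithm with $O(d\log(2N))$ bits that uses at most $N$ samples and, on every instance with $\Delta_P\le\Delta$, satisfies
\[
\E F(\hat x)-F(x^*)=O\left(\frac{\sqrt d\,\ln(eN)}{N}+\sqrt{\frac{\Delta\sqrt d\,\ln(eN)}{N}}\right).
\]
\end{theorem}

\begin{proof}
Let $b=\sqrt d\,\ln(eN)/N$. Apply Theorem~\ref{thm:main} with $\rho=\min\{1/4,\sqrt{b/\Delta}\}$, taking $\rho=1/4$ if $\Delta=0$. Then $b/\rho\le4b+\sqrt{b\Delta}$ and $\rho\Delta\le\sqrt{b\Delta}$.
\end{proof}

Stochastic subgradient descent has excess risk $O(1/\sqrt N)$ with the same memory. We now show that the better of the two methods is always optimal up to a logarithmic factor. The proof is an application of Assouad's method \citep{Tsybakov09}.

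\begin{theorem}\label{thm:lower}
Let $N\ge d$ and $\Delta\ge0$. Consider any randomized learner with unlimited memory that observes $N$ independent losses $f(\cdot,z_i)$ in full. There is an instance with nonnegative losses and $\Delta_P=F(x^*)\le\Delta$ on which
\[
\E F(\hat x)-F(x^*)\ge\frac1{24}\min\left\{\frac1{\sqrt N},\ \frac{\sqrt d}{N}+\sqrt{\frac{\Delta\sqrt d}{N}}\right\}.
\]
\end{theorem}

\begin{proof}
Fix $p,\beta\in(0,1]$ and $\tau\in\{-1,1\}^d$. With probability $1-p$, the loss is identically zero. Otherwise it is $|x_j-y/\sqrt d|$, where $j$ is uniform on $\{1,\dots,d\}$ and $y\in\{-1,1\}$ has conditional mean $\beta\tau_j$. By the triangle inequality,
\[
F(x)\ge\frac{p(1-\beta)}{\sqrt d}+\frac{p\beta}{d}\sum_{j=1}^d\Big|x_j-\frac{\tau_j}{\sqrt d}\Big|,
\]
with equality at $x^*=\tau/\sqrt d$. In particular, $\Delta_P=F(x^*)=p(1-\beta)/\sqrt d$.

Suppose that flipping one coordinate of $\tau$ changes the law of the $N$ samples by at most $1/2$ in total variation. For uniformly random $\tau$, each event $\{\hat x_j\tau_j\le0\}$ then has probability at least $1/4$. So for some $\tau$,
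\begin{equation}\label{eq:assouad}
\E F(\hat x)-F(x^*)\ge\frac{p\beta}{4\sqrt d}.
\end{equation}

\smallskip
\noindent\underline{Case $\Delta\le\sqrt d/N$:} Take $\beta=1$ and $p=d/(2N)$, so that $F(x^*)=0$. A given index $j$ appears in the sample with probability at most $Np/d=1/2$, which gives the total variation condition. The right side of \eqref{eq:assouad} is $\sqrt d/(8N)$, while the minimum in the statement is at most $2\sqrt d/N$.

\smallskip
\noindent\underline{Case $\Delta>\sqrt d/N$:} Take $p=\min\{1,\Delta\sqrt d\}\ge d/N$ and $\beta=\frac13\sqrt{d/(pN)}\le\frac13$, so that $F(x^*)\le\Delta$. When one coordinate is flipped, the Kullback--Leibler divergence between the two sample laws is
\[
\frac{Np}{d}\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{3Np\beta^2}{d}=\frac13.
\]
Pinsker's inequality gives the total variation condition. The right side of \eqref{eq:assouad} is $\frac1{12}\sqrt{p/N}$, while the minimum in the statement is at most $2\sqrt{p/N}$.
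\end{proof}

We end with linear classification. The mistake bound of \citet{Novikoff62} gives the Perceptron a sample complexity of $\widetilde O(1/(\gamma^2\eps))$ at margin $\gamma$. For small margins, we obtain a linear dependence on $1/\gamma$ while still storing only $O(d)$ numbers.

\begin{corollary}[Halfspaces with a margin]
Let $0<\gamma\le1/\sqrt d$ and $0<\eps\le1/2$. Suppose that $(a,y)\in\B\times\{-1,1\}$ satisfies $y\ip{a}{x^*}\ge\gamma$ almost surely, for some $x^*\in\B$. There is an algorithm with $O(d\log\frac1{\gamma\eps})$ bits that makes one pass over
\[
O\left(\frac{\sqrt d}{\gamma\eps}\log\frac1{\gamma\eps}\right)
\]
independent examples and returns $\hat x$ with $\mathbb P(y\ip{a}{\hat x}\le0)\le\eps$. The probability is over both $\hat x$ and an independent test example $(a,y)$.
\end{corollary}

\begin{proof}
The loss $(\gamma-y\ip ax)_+$ is convex, $1$-Lipschitz and nonnegative, and it vanishes at $x^*$. Hence $\Delta_P=0$. The classification error of any $x$ is at most $F(x)/\gamma$, so it suffices to apply Theorem~\ref{thm:queries} with accuracy $\gamma\eps$.
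\end{proof}

\begin{thebibliography}{99}

\bibitem[Blanchard(2024)]{Blanchard24}
M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In \emph{FOCS}, 2024.

\bibitem[Blanchard et~al.(2023a)]{BZJ23a}
M.~Blanchard, J.~Zhang and P.~Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. In \emph{COLT}, 2023.

\bibitem[Blanchard et~al.(2023b)]{BZJ23b}
M.~Blanchard, J.~Zhang and P.~Jaillet. Memory-constrained algorithms for convex optimization. In \emph{NeurIPS}, 2023.

\bibitem[Bouchard-C\^ot\'e et~al.(2018)]{BVD18}
A.~Bouchard-C\^ot\'e, S.~J. Vollmer and A.~Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{Journal of the American Statistical Association}, 113, 2018.

\bibitem[Carmon et~al.(2023)]{CJJLLST23}
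Y.~Carmon, A.~Jambulapati, Y.~Jin, Y.~T. Lee, D.~Liu, A.~Sidford and K.~Tian. ReSQueing parallel and private stochastic convex optimization. In \emph{FOCS}, 2023.

\bibitem[Chen and Peng(2023)]{CP23}
X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. In \emph{FOCS}, 2023.

\bibitem[Duchi et~al.(2012)]{DBW12}
J.~C. Duchi, P.~L. Bartlett and M.~J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM Journal on Optimization}, 22, 2012.

\bibitem[Even et~al.(2021)]{Even21}
M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, H.~Hendrikx, P.~Gaillard, L.~Massouli\'e and A.~Taylor. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. In \emph{NeurIPS}, 2021.

\bibitem[Jain et~al.(2018)]{JKKNS18}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli and A.~Sidford. Accelerating stochastic gradient descent for least squares regression. In \emph{COLT}, 2018.

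\bibitem[Kalai and Vempala(2006)]{KV06}
A.~T. Kalai and S.~Vempala. Simulated annealing for convex optimization. \emph{Mathematics of Operations Research}, 31, 2006.

\bibitem[Lu(2026)]{Lu26}
J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

\bibitem[Lu and Luo(2026)]{LL26}
J.~Lu and Y.~Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354, 2026.

\bibitem[Marsden et~al.(2022)]{MSSV22}
A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.

\bibitem[Menart et~al.(2026)]{MNS26}
M.~Menart, A.~Nikolov and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

\bibitem[Monmarch\'e et~al.(2020)]{MRZ20}
P.~Monmarch\'e, M.~Rousset and P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. arXiv:2008.09360, 2020.

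\bibitem[Monmarch\'e and Wang(2026)]{MW26}
P.~Monmarch\'e and L.~Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086, 2026.

\bibitem[Nemirovski and Yudin(1983)]{NY83}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2005)]{Nesterov05}
Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103, 2005.

\bibitem[Novikoff(1962)]{Novikoff62}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Srebro et~al.(2010)]{SST10}
N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.

\bibitem[Su et~al.(2016)]{SBC16}
W.~Su, S.~Boyd and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{Journal of Machine Learning Research}, 17, 2016.

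\bibitem[Tsybakov(2009)]{Tsybakov09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vaidya(1996)]{Vaidya96}
P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Mathematical Programming}, 73, 1996.

\bibitem[Varre and Flammarion(2022)]{VF22}
A.~Varre and N.~Flammarion. Accelerated SGD for non-strongly-convex least squares. In \emph{COLT}, 2022.

\bibitem[Woodworth and Srebro(2019)]{WS19}
B.~Woodworth and N.~Srebro. Open problem: the oracle complexity of convex optimization with limited memory. In \emph{COLT}, 2019.

\bibitem[Zhang and Cutkosky(2024)]{ZC24}
Q.~Zhang and A.~Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. In \emph{ICML}, 2024.

\end{thebibliography}

\end{document}
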